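\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate,fullpage}
\usepackage[colorlinks=true,linkcolor=black,urlcolor=blue,citecolor=black]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand{\trans}{\top}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\qede}{\hfill$\Diamond$}

\title{Strong Regularity at Isolated Solutions\\ when the Rank is Overestimated}
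\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tam's normal cone formula tests strong regularity between an affine subspace and the positive semi-definite $m\times m$ matrices of rank at most $s$, even at solutions of rank $r<s$. We ask when an \emph{isolated} solution of rank $r<s$ can pass this test. For $s=r+1$, this is possible exactly when $m-r\in\{2,4,8,16\}$, and examples come from the Hopf fibrations. In general it requires $s-r\geq\sqrt{(m-r)/2}-\log_2(2(m-r))$. In completing the Euclidean distance matrix of distinct points spanning $\R^r$, it is impossible for every $s>r$ if $r\leq3$, and it is possible with $s=r+1$ exactly when $r\geq9$.
\end{abstract}

\section{Introduction}
Many reconstruction problems ask for a positive semi-definite $m\times m$ matrix of rank at most $s$ in a given affine subspace. The rank $r$ of the matrix sought may be unknown, so that $s$ is only an upper bound. Two properties of a solution are desirable. It should be \emph{isolated}, since otherwise the data do not determine it even locally. The constraint sets should also be \emph{strongly regular} there. This is the standard hypothesis for local linear convergence of projection methods \cite{LLM,Phan}, and for alternating projections no other regularity is needed \cite{DIL}.

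Tam \cite{Tam} computed the Mordukhovich normal cone to the rank constraint at all of its points, and deduced a criterion for strong regularity. At rank $r=s$ the constraint is a manifold, and the two properties amount to a non-singular square system of equations. The distinctive part of his formula concerns $r<s$, where the normal cone is in general not convex. He notes that an upper bound on the rank usually suffices in practice \cite[Rem.~5.4]{Tam}, and he closes by asking how often strong regularity holds in Euclidean distance matrix completion. For non-negative sparse vectors, from which his matrix results are lifted, any overestimate $r<s<m$ is compatible with both properties (Remark~\ref{re:vectors}).

\bigskip

This paper shows that for matrices the two properties are rarely compatible, however the equations are chosen. With one spare rank, $s=r+1$, they can hold together if and only if $m-r$ is $2$, $4$, $8$ or $16$. For any $s>r$ they force
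$$s-r\geq\sqrt{(m-r)/2}-\log_2\bigl(2(m-r)\bigr).$$
Thus a bounded overestimate leaves only finitely many values of $m-r$. For distance matrices of distinct points spanning $\R^r$, we show that no $s>r$ works when $r\leq3$. With $s=r+1$, examples exist precisely from dimension $r=9$ onwards. The first one consists of $14$ points with all but seven distances known. We do not claim that the square-root bound is sharp: for $s\geq r+2$, the only examples we know have $s=m-1$.

We are not aware of earlier work on this compatibility question, but several of our tools have precedents. Studying a system of quadrics through the pairs (form, positive vector) is the method of Agrachev; see \cite{AL}, where the Hopf maps also appear as examples. The restriction of sphere fibrations to the Hopf dimensions is classical \cite{Browder}, and the case $s=r+1$ is an instance of it. For $s\geq r+2$ the relevant quadratic map has critical points, and a different argument is needed. It combines a degree computation with a bound on spaces of matrices of small corank. The latter belongs to the line of work \cite{ALP,FFL,Causin}; in particular, Causin \cite{Causin} treats corank at most one, in even order, by passing to a family of invertible matrices. Our results concern strong regularity only. They do not conflict with the benefits of extra dimensions for optimization landscapes \cite{Cris,YZ}.

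\bigskip

Section~\ref{sec:prelim} fixes notation and states the results we quote. Section~\ref{sec:exc} reduces the question to the existence of certain subspaces of symmetric matrices, and gives examples. Section~\ref{sec:obs} proves the obstructions. Section~\ref{sec:app} draws the consequences for linear systems and distance matrices.

\section{Preliminaries and Notation}\label{sec:prelim}
We equip the space $\Sym^m$ of real symmetric $m\times m$ matrices with the trace inner product, and write
$$\cS^m_s:=\{X\in\Sym^m:X\succeq0,\ \rank X\leq s\}.$$
The \emph{corank} of $Y\in\Sym^m$ is $\dim\ker Y$. We call $Y$ \emph{indefinite} if it has eigenvalues of both signs. Its \emph{positive part} $Y_+$ is obtained by replacing the negative eigenvalues with zero. For a positive integer $N$, let $v_2(N)$ be the exponent of $2$ in $N$.

Closed sets $C_1,C_2$ are \emph{strongly regular} at $\overline x\in C_1\cap C_2$ if their Mordukhovich normal cones satisfy $N_{C_1}(\overline x)\cap-N_{C_2}(\overline x)=\{0\}$. If, in addition, $\overline x$ is isolated in $C_1\cap C_2$, we call it a \emph{regular isolated solution}. Our main problem is to
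\begin{equation}\label{eq:problem}
 \text{find }X\in C\cap\cS_s^m,\qquad C:=\{X\in\Sym^m:\langle A_j,X\rangle=b_j\text{ for all }j\}.
\end{equation}
We put $\cA:=\vspan\{A_j\}$, so that $\dim\cA$ is the number of independent equations.

\begin{fact}[Tam's criterion {\cite[Th.~3.12, Prop.~4.2]{Tam}}]\label{fact:tam}
The pair $\{C,\cS^m_s\}$ is strongly regular at a solution $\overline X$ if and only if every non-zero $Y\in\cA$ with $\overline XY=0$ is indefinite and has rank greater than $m-s$.
\end{fact}

\begin{fact}[Error bound \cite{Kruger}]\label{fact:error}
If $\{C_1,C_2\}$ is strongly regular at $\overline x$, there is $\kappa>0$ such that $d(x,C_1\cap C_2)\leq\kappa\max\{d(x,C_1),d(x,C_2)\}$ for all $x$ near $\overline x$.
\end{fact}

\begin{fact}[Barvinok \cite{Barvinok}]\label{fact:barvinok}
Let $t\geq1$ and $\mu\geq t+2$. If an affine subspace of $\Sym^\mu$ of codimension at most $\binom{t+2}{2}$ meets the positive semi-definite cone in a non-empty bounded set, then it meets $\cS_t^\mu$.
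\end{fact}

\begin{fact}[Adams \cite{Adams,ALP}]\label{fact:adams}
A linear space of real $N\times N$ matrices whose non-zero members are invertible has dimension at most $\rho(N):=8b+2^a$, where $v_2(N)=4b+a$ and $0\leq a\leq3$. Note that $\rho(N)\leq2v_2(N)+2$.
\end{fact}

Let $K$ be a real vector space. Grade $K\oplus K$ by declaring the first summand even and the second odd. The symmetric group acts on $(K\oplus K)^{\otimes d}$ by permuting factors, with a sign $-1$ whenever two odd factors are exchanged. Take $d=t^2$, let $c$ be the idempotent Young symmetrizer of the $t\times t$ square, and set $\mathbf S_t(K):=c\,(K\oplus K)^{\otimes d}$.

\begin{fact}[Jacobi--Trudi formula for hook Schur functions \cite{BR,Macdonald}]\label{fact:schur}
If $\dim K=n$, then
$$\dim\mathbf S_t(K)=\Delta_t(n):=\det\bigl(a_{t-i+j}(n)\bigr)_{i,j=1}^t,\quad\text{where}\quad\sum_{j\geq0}a_j(n)u^j=\Bigl(\frac{1+u}{1-u}\Bigr)^n.$$
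\end{fact}

We also use Ehresmann's theorem that a proper surjective submersion is a fibre bundle, and the basic dimension theory of semi-algebraic sets \cite{BCR}.

\section{Exceptional Subspaces}\label{sec:exc}
Let $1\leq t\leq\mu$. We call a linear subspace $L\subseteq\Sym^\mu$ \emph{$t$-exceptional} if
\begin{enumerate}[(E1)]
 \item every non-zero $Y\in L$ is indefinite and has corank less than $t$, and
 \item $L^\perp\cap\cS_t^\mu=\{0\}$.
\end{enumerate}
These conditions are invariant under a change of basis in $\R^\mu$. They are also open among subspaces of a given dimension, since each asks a subspace to avoid a compact set of unit matrices.

Let $\overline X$ solve \eqref{eq:problem} and have rank $r<s\leq m$. Throughout, we write
$$\mu:=m-r,\qquad t:=s-r.$$
After an orthogonal change of basis, $\overline X=\Lambda\oplus0$ with $\Lambda\in\Sym^r$ positive definite. Define
$$L:=\{Y\in\Sym^\mu:0\oplus Y\in\cA\}.$$
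The Schur complement calculation in the next proof is the usual one for the tangent cone to $\cS^m_s$; see, for example, \cite[Th.~S2.1]{Concordet}.

\begin{proposition}[Reduction to the kernel]\label{prop:reduction}
The matrix $\overline X$ is a regular isolated solution if and only if $L$ is $t$-exceptional and
\begin{equation}\label{eq:count}
 \dim\cA=mr-\tbinom r2+\dim L.
\end{equation}
Moreover, for every $r\geq0$, each $t$-exceptional subspace of $\Sym^\mu$ arises in this way from a problem whose only solution is $\overline X$.
\end{proposition}
\begin{proof}
By Fact~\ref{fact:tam}, strong regularity is equivalent to (E1). Assume that it holds. Write matrices in $2\times2$ block form and let $T:=\{Z\in\Sym^m:Z_{22}=0\}$, which has dimension $mr-\binom r2$. The map $Z\mapsto Z_{22}$ sends $\cA^\perp$ onto $L^\perp$, with kernel $\cA^\perp\cap T$. Hence \eqref{eq:count} says that $\cA^\perp\cap T=\{0\}$. Together with (E2), it says that
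\begin{equation}\label{eq:notangent}
 \text{no non-zero }Z\in\cA^\perp\text{ has }Z_{22}\in\cS_t^\mu.
\end{equation}
For small $Z$, we have $\overline X+Z\in\cS^m_s$ if and only if $Z_{22}-Z_{21}(\Lambda+Z_{11})^{-1}Z_{12}\in\cS_t^\mu$. If distinct solutions $\overline X+Z^{(k)}$ converge to $\overline X$, then any cluster point of $Z^{(k)}/\|Z^{(k)}\|$ therefore violates \eqref{eq:notangent}. Conversely, suppose $Z$ violates \eqref{eq:notangent}. As $\tau\downarrow0$, the point $\overline X+\tau Z\in C$ lies within $O(\tau^2)$ of $\cS^m_s$. By Fact~\ref{fact:error} it lies within $O(\tau^2)$ of a solution, so $\overline X$ is not isolated.

For the last claim, take $\cA=T+(0\oplus L)$ and $C=\overline X+\cA^\perp$. The solutions are the matrices $\Lambda\oplus Z$ with $Z\in L^\perp\cap\cS_t^\mu=\{0\}$.
\end{proof}

\begin{lemma}[First restrictions]\label{lem:first}
If $L\subseteq\Sym^\mu$ is $t$-exceptional, then $t<\mu$ and the following hold.
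\begin{enumerate}[(a)]
 \item If $\mu=t+1$, then $L^\perp$ is spanned by a positive definite matrix.
 \item If $\mu\geq t+2$, then $\dim L\geq\binom{t+2}2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (E1) and separation, $L^\perp$ contains a positive definite matrix $P$. So (E2) gives $t<\mu$.

(a) If $P'\in L^\perp$ were independent of $P$, some $P'-\lambda P$ would be non-zero, singular and positive semi-definite. This contradicts (E2).

(b) Apply Fact~\ref{fact:barvinok} to $\{X\in L^\perp:\tr X=1\}$, which has codimension $\dim L+1$.
\end{proof}

\begin{example}[Traceless matrices]\label{ex:traceless}
For $\mu\geq2$, the space $L=\{Y\in\Sym^\mu:\tr Y=0\}$ is $(\mu-1)$-exceptional. Its non-zero members are indefinite, so have rank at least two, and $L^\perp=\R I$.
\qede\end{example}

\begin{example}[Hopf subspaces]\label{ex:hopf}
Let $\mathbb F$ be the reals, complex numbers, quaternions or octonions, and identify $\R^\mu$ with $\mathbb F^2$. Let $L$ consist of the matrices of the quadratic forms
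$$(x,y)\mapsto a(|x|^2-|y|^2)+2\langle b,x\overline y\rangle,\qquad a\in\R,\ b\in\mathbb F.$$
Such a matrix $Y$ is traceless and satisfies $Y^2=(a^2+|b|^2)I$, which gives (E1) with $t=1$. A common zero of these forms has $|x|=|y|$ and $x\overline y=0$, which gives (E2). Thus $L$ is $1$-exceptional, with $\mu\in\{2,4,8,16\}$.
\qede\end{example}

\section{Topological Obstructions}\label{sec:obs}
For a $t$-exceptional subspace $L\subseteq\Sym^\mu$, put $q:=\dim L$ and let $\Sigma$ be the unit sphere of $L$. For a matrix or vector $U$ with $\mu$ rows, let $f(U)$ be the orthogonal projection of $UU^\trans$ onto $L$. Thus
$$\langle Y,f(U)\rangle=\tr(U^\trans YU)\qquad\text{for all }Y\in L.$$
By (E2) and compactness, there is $\delta>0$ with $\|f(U)\|\geq\delta\|U\|^2$ for all $U\in\R^{\mu\times t}$.

\subsection{One Spare Rank}

\begin{theorem}[The Hopf dimensions]\label{th:hopf}
The space $\Sym^\mu$ has a $1$-exceptional subspace if and only if $\mu\in\{2,4,8,16\}$. Every such subspace has dimension $\mu/2+1$.
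\end{theorem}
\begin{proof}
Existence is Example~\ref{ex:hopf}. Conversely, let $L$ be $1$-exceptional. A single indefinite form has a non-trivial zero, so $q\geq2$ and $\Sigma$ is connected. The matrices in $\Sigma$ are invertible, hence share one signature. Comparing $Y$ with $-Y$ shows that they have $\mu/2$ positive eigenvalues. Their positive eigenspaces form a vector bundle over $\Sigma$, whose unit sphere bundle $B$ is a closed manifold of dimension $q+\mu/2-2$.

Consider $P:=\{(Y,x)\in\Sigma\times S^{\mu-1}:x^\trans Yx>0\}$. Shrinking the negative component of $x$ and normalizing is a deformation retraction of $P$ onto $B$. Moving $Y$ linearly to $f(x)/\|f(x)\|$ and normalizing is a deformation retraction of $P$ onto a copy of $S^{\mu-1}$. Homotopy equivalent closed manifolds have the same dimension, so $q=\mu/2+1$.

Fact~\ref{fact:adams} now gives $\mu/2+1\leq\rho(\mu)$. For $v:=v_2(\mu)=1,2,3,4$ we have $\rho(\mu)=2,4,8,9$, which forces $\mu=2,4,8,16$. For $v\geq5$ the inequality fails, since $2^{v-1}+1>2v+2$.
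\end{proof}

\subsection{Arbitrary Overestimates}
We show that (E1) and (E2) together force $q$ to be at least of order $\mu$, whereas (E1) keeps $q$ small. The first step is to cancel each $f(z)$ in a way that depends smoothly on $z$.

\begin{lemma}[A smooth cancellation]\label{lem:section}
Let $L\subseteq\Sym^\mu$ be $t$-exceptional and let $H\subset\R^\mu$ be a hyperplane through the origin. There is a positively homogeneous map $u:H\to\R^{\mu\times t}$, smooth away from $0$, such that $f(u(z))+f(z)=0$ for all $z\in H$.
\end{lemma}
\begin{proof}
A matrix $Y\in L$ is orthogonal to the range of the derivative of $f$ at $U\in\R^{\mu\times t}$ if and only if $YU=0$. By (E1), $f$ is therefore a submersion at every $U$ of rank $t$.

Next, $f:\R^{\mu\times t}\to L$ is onto. Given $B\in L$, the function $\|B-f(U)\|^2$ is coercive, so it has a minimizer $U$. Then $Y:=B-f(U)$ satisfies $YU=0$. Suppose $Y\neq0$. Then $\rank U<t$, so $Ue=0$ for some unit vector $e\in\R^t$. Now $f(U+ze^\trans)=f(U)+f(z)$ for all $z\in\R^\mu$. Minimality for small $z$ gives $z^\trans Yz\leq0$ for all $z$, contradicting (E1).

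Consider the compact set
$$M:=\{(z,U)\in S^{\mu-1}\times\R^{\mu\times t}:f(z)+f(U)=0\}.$$
At each of its points $\rank U=t$, since otherwise $zz^\trans+UU^\trans$ would violate (E2). Hence $M$ is a manifold and its projection to $S^{\mu-1}$ is a surjective submersion. By Ehresmann's theorem it is a smooth fibre bundle. The bundle is trivial over the complement of a point, so it has a smooth section over $S^{\mu-1}\cap H$. Extend this section by homogeneity.
\end{proof}

\begin{proposition}[Exceptional subspaces are large]\label{prop:large}
If $L\subseteq\Sym^\mu$ is $t$-exceptional of dimension $q$, then $\mu\leq q+\lfloor q/t\rfloor+t-1$.
\end{proposition}
\begin{proof}
Put $k:=\lfloor q/t\rfloor$ and suppose that $\mu\geq q+k+t$. We construct a map of degree one which is not onto. Take $H$ and $u$ from Lemma~\ref{lem:section}, and let $\E:=\R^{\mu\times t}\times H$. For each $Y\in L$, the quadratic form
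$$Q_Y(V,z):=\tr(V^\trans YV)+z^\trans Yz$$
on $\E$ vanishes on the graph $\mathcal G:=\{(u(z),z):z\in H\}$, and hence on $-\mathcal G$.

\emph{Step 1: a positive vector for forms with few negative eigenvalues.}
Let $\mathcal N$ be the closed set of $Y\in\Sigma$ with at most $k$ negative eigenvalues. Write $Y^H$ for the compression of $Y$ to $H$. By (E1), each $Y\in\mathcal N$ has at most $k+t-1$ non-positive eigenvalues, and so does $Y^H$. The semi-algebraic set $\bigcup_{Y\in\mathcal N}\ker(Y^H)_+$ therefore has dimension at most
$$(q-1)+(k+t-1)\leq\mu-2<\dim H.$$
Choose $h\in H$ outside it, and put $w(Y):=(Y^H)_+h$ for $Y\in\Sigma$. Then $w(Y)^\trans Yw(Y)$ is non-negative on $\Sigma$ and positive on $\mathcal N$. Fix also a continuous function $\chi:\Sigma\to[0,1]$ whose zero set is $\mathcal N$.

\emph{Step 2: a homotopy.}
For $V\in\R^{\mu\times t}\setminus\{0\}$ and $\tau\in[0,1]$, let $Y:=f(V)/\|f(V)\|$ and
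$$\Gamma_\tau(V):=\bigl((1-\tau)V+\tau\chi(Y)Y_+V,\ \tau\|V\|w(Y)\bigr)\in\E.$$
With $\Gamma_\tau(0):=0$, this is continuous in $(\tau,V)$ and positively homogeneous in $V$. Since $\tr(V^\trans YV)=\|f(V)\|$, we have
\begin{align*}
 Q_Y(\Gamma_\tau(V))={}&(1-\tau)^2\|f(V)\|+2\tau(1-\tau)\chi(Y)\tr(V^\trans Y_+^2V)\\
 &+\tau^2\chi(Y)^2\tr(V^\trans Y_+^3V)+\tau^2\|V\|^2w(Y)^\trans Yw(Y).
\end{align*}
All four terms are non-negative. For $\tau<1$ the first is positive. For $\tau=1$ the fourth is positive if $Y\in\mathcal N$. If $Y\notin\mathcal N$ the third is positive, because $\tr(V^\trans YV)>0$ implies $Y_+V\neq0$. Thus $\Gamma_\tau(V)\notin-\mathcal G$ whenever $V\neq0$.

It follows that the positively homogeneous maps
$$\Psi_\tau:\E\to\E,\qquad\Psi_\tau(V,z):=\Gamma_\tau(V)+(u(z),z),$$
vanish only at the origin. The map $\Psi_0$ is joined to the identity by the maps $(V+\sigma u(z),z)$, $\sigma\in[0,1]$, which also vanish only at the origin. Hence $\Psi_1/\|\Psi_1\|$ has degree one on the unit sphere of $\E$, and $\Psi_1$ is onto.

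\emph{Step 3: a dimension count.}
The image of $\Gamma_1$ lies in the semi-algebraic set
\begin{align*}
 \mathcal R:={}&\{(Y_+V,\lambda w(Y)):Y\in\Sigma\setminus\mathcal N,\ V\in\R^{\mu\times t},\ \lambda\geq0\}\\
 &\cup\{(0,\lambda w(Y)):Y\in\Sigma,\ \lambda\geq0\}.
\end{align*}
For $Y\notin\mathcal N$ we have $\rank Y_+\leq\mu-k-1$. Since $(k+1)t>q$, the first set has dimension at most $(q-1)+(\mu-k-1)t+1<\mu t$. The second has dimension at most $q<\mu t$.

Now $\mathcal R$ is a finite union of smooth manifolds, and $\mathcal G\setminus\{0\}$ is a smooth manifold of dimension $\mu-1$. So $\mathcal R+\mathcal G$ is a finite union of smooth images of manifolds of dimension less than $\mu t+\mu-1=\dim\E$, and has measure zero. It contains the image of $\Psi_1$, which is a contradiction.
\end{proof}

\begin{proposition}[Spaces of small corank are small]\label{prop:small}
Let $1\leq t\leq\mu$. If every non-zero member of a subspace $L\subseteq\Sym^\mu$ has corank less than $t$, then
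$$\dim L\leq2t^2+2t\log_2(\mu+t-1).$$
\end{proposition}
\begin{proof}
We first evaluate the determinant in Fact~\ref{fact:schur}. Each $a_j(n)$ is a polynomial in $n$ with leading term $(2n)^j/j!$. Hence $\Delta_t$ is a polynomial of degree $t^2$, with leading coefficient
$$2^{t^2}\det\Bigl(\frac1{(t-i+j)!}\Bigr)_{i,j=1}^t=2^{t^2}\prod_{i,j=1}^t\frac1{i+j-1}$$
by the hook length formula. If $n$ is an integer with $|n|<t$, then $a_1(n),a_2(n),\dots$ satisfies a linear recurrence of order $|n|$. The matrix defining $\Delta_t(n)$ then has rank at most $|n|$, so $\Delta_t$ vanishes at $n$ to order at least $t-|n|$. These orders add up to $t^2$, and therefore
$$\Delta_t(n)=2^{t^2}\prod_{i,j=1}^t\frac{n+j-i}{i+j-1}=2^{t^2}\prod_{i=1}^t\binom{n+t-i}{t}\Big/\binom{t+i-1}{t}.$$
In particular $\mathbf S_t(K)=\{0\}$ when $\dim K<t$, while $\Delta_t(\mu)>0$. Kummer's theorem gives $v_2\bigl(\binom ab\bigr)\leq\log_2a$, so
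\begin{equation}\label{eq:valuation}
 v_2(\Delta_t(\mu))\leq t^2+t\log_2(\mu+t-1).
\end{equation}

On $\R^\mu\oplus\R^\mu$ define $\epsilon(x,y):=(x,-y)$ and $\theta_Y(x,y):=(Yy,Yx)$. With $d=t^2$, put
$$\gamma(Y):=\sum_{i=1}^d\epsilon^{\otimes(i-1)}\otimes\theta_Y\otimes I^{\otimes(d-i)}.$$
This operator is linear in $Y$ and reverses parity. It commutes with the signed adjacent transpositions, so it preserves $\mathbf S_t(\R^\mu)$. Its summands anticommute, which gives
$$\gamma(Y)^2=\sum_{i=1}^dI^{\otimes(i-1)}\otimes\theta_Y^2\otimes I^{\otimes(d-i)}.$$
The terms here are positive semi-definite, so $\ker\gamma(Y)=(\ker Y\oplus\ker Y)^{\otimes d}$. A vector of $\mathbf S_t(\R^\mu)$ in this kernel is fixed by $c$, and thus belongs to $\mathbf S_t(\ker Y)$. For non-zero $Y\in L$, that space is zero.

Consequently, for each non-zero $Y\in L$, the operator $\gamma(Y)$ maps the even part of $\mathbf S_t(\R^\mu)$ bijectively onto the odd part. If $L\neq\{0\}$, both parts have dimension $\Delta_t(\mu)/2$. Fact~\ref{fact:adams} yields $\dim L\leq2v_2(\Delta_t(\mu))$, and \eqref{eq:valuation} completes the proof.
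\end{proof}

\begin{theorem}[Square-root lower bound]\label{th:sqrt}
If $\Sym^\mu$ has a $t$-exceptional subspace, then
$$t\geq\sqrt{\mu/2}-\log_2(2\mu).$$
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:first}, $1\leq t<\mu$, so $\ell:=\log_2(2\mu)\geq2$. Proposition~\ref{prop:small} gives $q\leq2t(t+\ell)$. Then Proposition~\ref{prop:large} gives
\[\mu\leq2(t+1)(t+\ell)+t-1\leq2(t+2)(t+\ell)\leq2(t+\ell)^2.\qedhere\]
\end{proof}

\section{Implications and Applications}\label{sec:app}
\subsection{Low-Rank Linear Systems}

\begin{theorem}[Overestimating the rank]\label{th:main}
Let $0\leq r<s\leq m$, and consider the problems \eqref{eq:problem} which have a regular isolated solution of rank $r$.
\begin{enumerate}[(a)]
 \item For $s=r+1$, such a problem exists if and only if $m-r\in\{2,4,8,16\}$. It then has exactly $mr-\binom r2+\frac{m-r}2+1$ independent equations.
 \item If such a problem exists, then $r+\sqrt{(m-r)/2}-\log_2(2(m-r))\leq s\leq m-1$.
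 \item Such a problem exists whenever $s=m-1$.
\end{enumerate}
In the existence statements of (a) and (c), the solution can be taken to be unique.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:reduction}. Then (a) follows from Theorem~\ref{th:hopf}, (b) from Theorem~\ref{th:sqrt} and Lemma~\ref{lem:first}, and (c) from Example~\ref{ex:traceless}.
\end{proof}

\begin{remark}[Fewer equations than unknowns]
The set $\cS^m_{r+1}$ has dimension $mr-\binom r2+m-r$. For $m-r=4,8,16$, the problems in (a) thus have $1$, $3$ and $7$ fewer equations than this dimension. Even so, the solution is isolated, and by \cite{DIL} alternating projections started nearby converge to it linearly.
\qede\end{remark}

\begin{remark}[Vectors behave differently]\label{re:vectors}
Replace $\cS^m_s$ by the set of $x\in\R^m_+$ with at most $s$ non-zero entries, where $0\leq r<s<m$. Choose $A\in\R^{t\times\mu}$ with zero row sums and with every $t$ columns independent. Require the first $r$ entries of $x$ to equal one and the remaining part to lie in $\ker A$. This problem has a unique solution, which has $r$ non-zero entries. Each non-zero vector in $\range A^\trans$ has entries of both signs and fewer than $t$ zeros. So the problem is strongly regular by \cite[Prop.~4.1]{Tam}.
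\qede\end{remark}

\subsection{Euclidean Distance Matrix Completion}
Let $x_1,\dots,x_n$ be \emph{distinct} points which affinely span $\R^r$, where $r\geq1$, and let $\overline D_{ij}:=\|x_i-x_j\|^2$. The known distances are indexed by the edge set $E$ of a graph on $\{1,\dots,n\}$. Let the columns of $J$ be an orthonormal basis of $\mathbf1^\perp\subset\R^n$, and put $\Phi(X):=-\frac12J^\trans XJ$. For $r\leq s\leq n-1$, the constraint sets of \cite[Sec.~5.2]{Tam} are
\begin{equation}\label{eq:edm}
\begin{split}
 C_1&:=\{X\in\Sym^n:X\geq0,\ X_{ii}=0\text{ for all }i,\ X_{ij}=\overline D_{ij}\text{ for }ij\in E\},\\
 C_2&:=\{X\in\Sym^n:\Phi(X)\in\cS^{n-1}_s\}.
\end{split}
\end{equation}
Their intersection consists of the completions which are embeddable in $\R^s$. Tam's convergence theorem \cite[Th.~5.12]{Tam} assumes $s=r$. We now consider $s>r$.

The space of affine dependencies
$$\mathcal D:=\Bigl\{\alpha\in\R^n:\sum_i\alpha_i=0,\ \sum_i\alpha_ix_i=0\Bigr\}$$
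has dimension $\mu=n-1-r$. A \emph{stress} is a matrix $\Omega\in\Sym^n$ with range in $\mathcal D$ and with $\Omega_{ij}=0$ for every non-edge $ij$, $i\neq j$. We describe stresses by Gale duality, as in \cite{Alfakih}. Take a matrix whose columns are a basis of $\mathcal D$, and let $g_1,\dots,g_n\in\R^\mu$ be its rows. Write $g\vee g':=gg'^\trans+g'g^\trans$. The stresses are then the matrices $(g_i^\trans Yg_j)_{i,j}$ with $Y$ in
\begin{equation}\label{eq:gale}
 L:=\{g_i\vee g_j:ij\text{ a non-edge}\}^\perp\subseteq\Sym^\mu,
\end{equation}
and a stress has the same rank as its $Y$. As before, $q:=\dim L$ and $t:=s-r$.

\begin{lemma}[Reduction to stresses]\label{lem:edm}
For $s>r$, the matrix $\overline D$ is a regular isolated solution for \eqref{eq:edm} if and only if $L$ is $t$-exceptional and
\begin{equation}\label{eq:edges}
 |E|=rn-\tbinom{r+1}2+q.
\end{equation}
Equation \eqref{eq:edges} holds if and only if the matrices $g_i\vee g_j$ in \eqref{eq:gale} are linearly independent.
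\end{lemma}
\begin{proof}
Let $F_{ij}:=(e_i-e_j)(e_i-e_j)^\trans$. The map $\Phi$ is an isomorphism from the symmetric matrices with zero diagonal onto $\Sym^{n-1}$, and for these $X_{ij}=\langle\Phi(X),J^\trans F_{ij}J\rangle$. Since the points are distinct, $C_1$ agrees with an affine subspace near $\overline D$. So $\Phi$ locally identifies $C_1\cap C_2$ with the solution set of \eqref{eq:problem}, where
$$m=n-1,\qquad\cA=\vspan\{J^\trans F_{ij}J:ij\in E\},\qquad\dim\cA=|E|.$$
The cone $N_{C_1}(\overline D)$ consists of the matrices supported on $E$ and the diagonal. As $\Phi$ is linear and onto, $N_{C_2}(\overline D)=-JN_{\cS_s^{n-1}}(\Phi(\overline D))J^\trans$. Moreover, $JYJ^\trans\in N_{C_1}(\overline D)$ if and only if $Y\in\cA$. Hence strong regularity is equivalent for the two problems.

The matrix $\Phi(\overline D)$ has rank $r$, and $J$ maps its kernel onto $\mathcal D$. The subspace in Proposition~\ref{prop:reduction} is therefore \eqref{eq:gale}, up to a change of basis, and \eqref{eq:count} becomes \eqref{eq:edges}. Finally, $\binom n2=rn-\binom{r+1}2+\binom{\mu+1}2$. So \eqref{eq:edges} says that the number of non-edges is $\binom{\mu+1}2-q=\dim L^\perp$.
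\end{proof}

\begin{lemma}[Edge counts]\label{lem:counts}
Suppose $s>r$ and $\overline D$ is a regular isolated solution. Then $\mu\geq t+2$, and every set of $\nu:=n-t$ vertices contains at most $r\nu-\binom{r+1}2$ edges.
\end{lemma}
\begin{proof}
A matrix $g\vee g'$ is never definite when $\mu\geq2$. So Lemma~\ref{lem:first} gives $\mu\geq t+2$, that is, $\nu\geq r+3$.

Let $R$ be a set of $\nu$ vertices. Choose an $(r+1)$-dimensional subspace of $\R^R$ containing $\mathbf1$ and the $r$ coordinate vectors of $(x_i)_{i\in R}$. The symmetric matrices on $R$ which annihilate it form a space of dimension $\binom{\nu-r}2$. The $F_{ij}$, for edges $ij$ inside $R$, are independent and span a second space. Both spaces lie in the $\binom\nu2$-dimensional space of symmetric matrices on $R$ with zero row sums. A non-zero common element, extended by zeros, would be a stress of rank at most $\nu-r-1=\mu-t$, contradicting (E1). Hence $R$ contains at most $\binom\nu2-\binom{\nu-r}2=r\nu-\binom{r+1}2$ edges.
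\end{proof}

\begin{theorem}[Dimensions at most three]\label{th:three}
If $r\leq3$ and $s>r$, then $\overline D$ is not a regular isolated solution for \eqref{eq:edm}.
\end{theorem}
\begin{proof}
Suppose it is, and put $\beta:=r\nu-\binom{r+1}2$. Averaging Lemma~\ref{lem:counts} over all sets of $\nu$ vertices gives $|E|\leq\beta\binom n2/\binom\nu2$. By \eqref{eq:edges}, $|E|=\beta+rt+q$. Together with Lemma~\ref{lem:first}(b), this yields
\begin{equation}\label{eq:average}
 rt+\binom{t+2}2\leq\beta\,\frac{t(2\nu+t-1)}{\nu(\nu-1)}.
\end{equation}
If $r\leq2$, use $\beta\leq r(\nu-1)$ and $r/\nu\leq1/2$. Then \eqref{eq:average} gives $\binom{t+2}2\leq2t+t(t-1)/2$, which is false.

If $r=3$, then $\beta=3(\nu-2)$ and the right side of \eqref{eq:average} is
$$\frac{6t(\nu-2)}\nu+\frac{3t(t+1)(\nu-2)}{\nu(\nu-1)}<6t+\frac{3t(t-3)}\nu.$$
The left side is $6t+(t-1)(t-2)/2$. So $(t-1)(t-2)/2<3t(t-3)/\nu$. This is false for $t\leq3$, where the right side is non-positive. It is false for $t>3$ because $\nu\geq6$.
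\end{proof}

\begin{theorem}[One spare dimension]\label{th:nine}
Let $r\geq1$ and $s=r+1$. There exist distinct points affinely spanning $\R^r$ and a graph for which $\overline D$ is a regular isolated solution if and only if $r\geq9$. For each $r\geq9$, one may take $n=r+5$ and leave only seven disjoint pairs unmeasured.
\end{theorem}
\begin{proof}
\emph{Necessity.} By Theorem~\ref{th:hopf} and Lemma~\ref{lem:counts}, $\mu\in\{4,8,16\}$ and $q=\mu/2+1$. The number of non-edges is $\binom{\mu+1}2-q$, that is, $7$, $31$ or $127$. Lemma~\ref{lem:counts} with $t=1$ and \eqref{eq:edges} show that every vertex has degree at least $r+q$. It therefore lies on at most $\mu-q$ non-edges, that is, $1$, $3$ or $7$. Hence $n\geq14$, $21$ or $37$, and $r=n-1-\mu\geq9$, $12$ or $20$, respectively.

\emph{Sufficiency.} Identify $\R^4$ with $\mathbb C^2$, and symmetric matrices with real quadratic forms in $w\in\mathbb C^2$. The Hopf subspace $L_0$ of Example~\ref{ex:hopf} consists of the traceless Hermitian forms. Thus $L_0^\perp=\mathcal B\oplus\R I$, where $\mathcal B$ is the six-dimensional space of imaginary parts of complex quadratic forms. For $z\in\mathbb C^2$, the matrix $z\vee\mathrm iz$ represents $\operatorname{Im}\bigl((z^*w)^2\bigr)$.

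Let $e_1,e_2$ be the standard basis of $\mathbb C^2$, let $\zeta:=\exp(\mathrm i\pi/4)$, and put
$$(z_1,\dots,z_7):=\bigl(e_1,\ e_2,\ e_1+e_2,\ e_1-e_2,\ \zeta e_1,\ \zeta e_2,\ \zeta(e_1+e_2)\bigr).$$
The matrices $B_j:=z_j\vee\mathrm iz_j$ with $j\neq4$ form a basis of $\mathcal B$, and $B_3+B_4=2B_1+2B_2$. For $\varepsilon>0$, set $z_j':=\mathrm iz_j+\varepsilon z_j$ if $j\in\{3,4\}$, and $z'_j:=\mathrm iz_j$ otherwise. With $B_j':=z_j\vee z_j'$, we obtain
$$B_3'+B_4'-2B_1'-2B_2'=4\varepsilon P,$$
where $P$ represents $(\operatorname{Re}w_1)^2+(\operatorname{Re}w_2)^2$. Note that $P\in\frac12I+\mathcal B$. So $B'_1,\dots,B'_7$ span the same space as $P$ and the $B_j'$ with $j\neq4$. As $\varepsilon\to0$, the latter seven matrices converge to a basis of $L_0^\perp$. Being exceptional is an open condition. Hence, for small $\varepsilon$, the matrices $B_1',\dots,B'_7$ are independent and their orthogonal complement is $1$-exceptional.

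Let $g_1,\dots,g_n$ be the fourteen vectors $z_j,z'_j$, followed by $r-9$ arbitrary non-zero vectors. The pairs $(z_j,z_j')$ with $j\in\{1,2\}$, $j\in\{3,4\}$ and $j\in\{5,6\}$ give three disjoint bases of $\R^4$. So the $g_i$ still span after any two are deleted. In particular, they satisfy a linear relation with no zero coefficient. Rescaling them by these coefficients does not change the lines $\R(g_i\vee g_j)$, so we may assume $\sum_ig_i=0$.

Let $\mathcal D\subset\mathbf1^\perp$ be the column space of the $n\times4$ matrix with rows $g_i$. Complete $\mathbf1$ to a basis of $\mathcal D^\perp$, and use the $n-5=r$ new vectors as the coordinates of points $x_1,\dots,x_n$. These points affinely span $\R^r$ and have dependency space $\mathcal D$. They are distinct: if $x_a=x_b$ with $a\neq b$, some non-zero functional would vanish on all $g_i$ except $g_a$ and $g_b$. Take as non-edges the seven pairs of indices belonging to $(z_j,z'_j)$. Lemma~\ref{lem:edm} completes the proof.
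\end{proof}

The case $s=r$ follows from classical rigidity theory. Combining it with Theorem~\ref{th:three} shows that, in the physical dimensions, no choice of $s$ gives strong regularity at a unique completion.

\begin{corollary}[Unique completions]
Let $r\leq3$, $n\geq r+2$ and $r\leq s\leq n-1$. If $C_1\cap C_2=\{\overline D\}$, then $\{C_1,C_2\}$ is not strongly regular at $\overline D$.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:three} we may assume $s=r$. Near $\overline D$, the distance matrices embeddable in $\R^r$ form a manifold of dimension $rn-\binom{r+1}2$. Suppose strong regularity holds. Then the map $\pi$ which records the entries in $E$ is a submersion on this manifold at $\overline D$. Its fibre is a point, so it is a local diffeomorphism and $|E|=rn-\binom{r+1}2$.

Uniqueness forces the graph to be connected, so $\pi$ is proper on the closed set of all distance matrices embeddable in $\R^r$. Hence every such matrix near $\overline D$ is also determined by its entries in $E$, including some that come from generic points. By Hendrickson's theorem \cite{Hendrickson}, a generic framework on $n\geq r+2$ vertices which is determined by its edge lengths stays rigid when any edge is deleted. This requires $|E|>rn-\binom{r+1}2$, a contradiction.
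\end{proof}

\section{Conclusion}
Tam's criterion applies at solutions of rank below the prescribed bound, but an isolated solution can satisfy it only in special dimensions or after a large overestimate. For one spare rank, the possible dimensions are now known exactly, both for general linear systems and for distance matrices of distinct points. Two questions remain open here. The first is whether $\Sym^\mu$ has a $t$-exceptional subspace for any $2\leq t\leq\mu-2$. A negative answer would make the dimensions in Theorem~\ref{th:main}(a) and (c) a complete list. The second is whether distance matrix examples exist with $4\leq r\leq8$ and $s\geq r+2$. By Lemma~\ref{lem:counts}, a negative answer to the first question would settle the second.

\end{document}
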